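\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defi}{\coloneqq}
\newcommand{\PosSLP}{\mathrm{PosSLP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Tropical cutting planes and the exact complexity of second-order cone programming}
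\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Second-order cone programming, tropical convexity, condition numbers, nonarchimedean fields, PosSLP}

\begin{abstract}
Allamigeon, Gaubert, Katz, and Skomra bounded the running time of value iteration by a ratio of two radii in Hilbert's projective metric. They asked whether methods for nonarchimedean semidefinite programs can be used to solve real ones. We give a positive answer for programs with blocks of order two, that is, for second-order cone programs. We first construct a tropical analogue of the ellipsoid method. It finds a point of a tropical cone in time polynomial in the dimension and in the logarithm of the ratio of radii, from an oracle that reports a single violated coordinate. We then show that every second-order cone program provides such an oracle for the orders of magnitude of its solution. This gives a deterministic algorithm whose number of arithmetic operations is polynomial in the dimension and in the \emph{double} logarithm of the condition number. It follows that exact second-order cone feasibility is polynomial-time Turing equivalent to $\PosSLP$, the problem of finding the sign of an integer given by an arithmetic circuit. This holds over the reals and over Puiseux series, without any genericity or regularity assumption.
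\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A second-order cone program (SOCP) has constraints of the form $\|Ax+b\|_2\le c^\top x+d$. Equivalently, it is a semidefinite program whose diagonal blocks have order two. This class includes convex quadratically constrained programs and problems about sums of Euclidean norms.

The cost of the ellipsoid and interior point methods on these programs is polynomial in the logarithm of a condition number~\cite{Ren95}. The condition number can be doubly exponential in the size of the input, so the resulting bounds for exact feasibility are exponential, even if each arithmetic operation has unit cost. Two sources of difficulty have been identified. The first is arithmetic, since semidefinite constraints can compare numbers given by circuits~\cite{TV08}. The second is combinatorial, since they can encode stochastic mean payoff games~\cite{AGS18,BLS24}. Both already occur with blocks of order two.

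The link with games goes through nonarchimedean fields. For generic valuations, feasibility of a semidefinite program over Puiseux series depends only on its principal minors of order at most two, and it is decided by a game~\cite{AGS18}. Allamigeon, Gaubert, Katz, and Skomra~\cite{AGKS18} introduced a condition number $\cond(F)$ for the Shapley operator $F$ of this game, and related it to the inverse of the inner radius of the tropical feasible set. They bounded the number of steps of value iteration by $R(F)\cond(F)$, where $R(F)$ is the least Hilbert seminorm of a bias vector. They closed by asking whether the solution of nonarchimedean programs can serve to solve archimedean ones. The obstacle is that a real instance need not be generic in the tropical sense. Its feasibility may depend on cancellations in exponentially many digits.

\subsection{Main results}
We show that exact feasibility of second-order cone programs can be decided deterministically with polynomially many arithmetic operations and comparisons. The problem is therefore polynomial-time Turing equivalent to $\PosSLP$ (Theorem~\ref{th-exact}). In particular, it belongs to $\mathrm P$ if and only if $\PosSLP$ does. The same statement holds over Puiseux series, with exponents written in binary and no genericity assumption. For arbitrary real data, we find a strictly feasible point with a number of operations polynomial in the dimension and in the double logarithm of the condition number (Theorem~\ref{th-cond}).

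The main tool is a tropical cutting plane method (Theorem~\ref{th-cut}). Suppose that a tropical cone contains a Hilbert ball of radius $\varepsilon$ centered within distance $R$ of the origin. The method finds a point of the cone in time polynomial in the dimension and in $\log(R/\varepsilon)$, using only a separation oracle (Corollary~\ref{cor-ball}). It is to the bound of~\cite{AGKS18} what the ellipsoid method is to the perceptron bound.

We apply this method to the logarithms of the sizes of the primal and dual blocks of a canonical solution. A guess of these sizes defines a variant of the central path. We prove that this path can be followed with very long steps until it either reaches the solution or refutes one coordinate of the guess. Such a refutation is a tropical cut.

The degrees of our polynomial bounds are huge, and we make no claim of practical efficiency. The case of blocks of order three or more remains open.

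\subsection{Related works}
Exact algorithms for semidefinite and second-order cone feasibility, with an exponential number of arithmetic operations, appear in~\cite{PK97,BMM25}. Ramana~\cite{Ram97} placed semidefinite feasibility in $\mathrm{NP}\cap\mathrm{coNP}$ in the real number model. In the Turing model, it lies in the counting hierarchy by a recent result of Meiburg~\cite{Mei26}. We know of no earlier polynomial bound on the arithmetic complexity of exact SOCP. The hardness half of Theorem~\ref{th-exact} is essentially due to Tarasov and Vyalyi~\cite{TV08}.

The closest precedent for Theorem~\ref{th-cut} is the ``extremal price'' search in OpenAI's strongly polynomial algorithm for linear programming~\cite{Ope26}. It also solves turn-based stochastic games in polynomial time. Expositions are given in~\cite{Fea26} and in~\cite[Section~3.3.1]{LXF26}, and we follow the latter. That search, like the query-efficient algorithm of Chen, Li, and Yannakakis~\cite{CLY24}, receives a sign for \emph{every} coordinate at each query. A separation oracle names \emph{one} coordinate, and this is all that our path provides.

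We borrow from~\cite{Ope26} the recursive market, the experts with a pivot, the median of the proposals, the sharing of wealth with recursive calls, and the reweighting of coordinates in the analysis. Our contribution is a rule for deciding which isolated answers to trust, based on a Hausdorff content in the recursion tree, together with its analysis (Propositions~\ref{prop-buyers} and~\ref{prop-seller}). We do not assume any result of~\cite{Ope26}.

The centers of Section~\ref{sec-centers} solve a matrix version of the scaling equation of Khachiyan and Kalantari~\cite{KK92}. Long steps along straight parts of the central path go back to Vavasis and Ye~\cite{VY96}; see~\cite{ABGJ18,ADLNV22} for the tropical point of view. The smallness of off-diagonal entries proved in Lemma~\ref{lem-long} is analogous to the local analysis under strict complementarity in~\cite{LSZ98}.

\subsection{Organization of the paper}
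Section~\ref{sec-setting} defines the two problems. Section~\ref{sec-centers} collects elementary facts on centers. The cutting plane method is built in Section~\ref{sec-cut}, which can be read independently of Section~\ref{sec-centers}. It is applied to second-order cone programs in Section~\ref{sec-socp}.

\section{Tropical separation and second-order cone feasibility}\label{sec-setting}

We write $[n]\defi\{1,\dots,n\}$, and $\one_A$ is the indicator vector of a set $A$. The symbol $\log$ denotes the logarithm to base two.

\subsection{Tropical cones and their separation oracles}
A \emph{tropical cone} is a set $\cS\subset\R^n$ that is stable under entrywise maximum and under addition of constant vectors. Hilbert's seminorm is $\|x\|_{\mathrm H}\defi\max_i x_i-\min_i x_i$. For $x\in\R^n$ and $k\in[n]$, we define the \emph{cut}
\[
H(x,k)\defi\bigl\{a\in\R^n\colon a_k-x_k<\max_{j\in[n]}(a_j-x_j)\bigr\}.
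\]
The following form of tropical separation is classical, see~\cite{DS04}.

\begin{lemma}
A point $x$ lies outside a tropical cone $\cS$ if and only if $\cS\subset H(x,k)$ for some $k$.
\end{lemma}
\begin{proof}
No cut $H(x,k)$ contains $x$. Conversely, suppose that for each $k$ there is $a^k\in\cS\setminus H(x,k)$. After adding a constant, $a^k\le x$ with equality in coordinate $k$. Then $x=\max_k a^k\in\cS$.
\end{proof}

A \emph{separation oracle} for $\cS$ receives $x$, and either reports that $x\in\cS$ or returns such an index $k$.

\subsection{Second-order cone programs and the model of computation}
Let $\Sy$ be the space of real symmetric block diagonal matrices $X=(X_1,\dots,X_N)$ with $N$ blocks of order two, and put $\nu\defi2N$. We use the inner product $\langle X,Y\rangle=\tr XY$ and its norm $\|\cdot\|$. The symbol $\preceq$ denotes the Loewner order, both for matrices and for self-adjoint operators on $\Sy$. The identity matrix is $I$ and the identity operator is $\Id$.

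The inequality $\|v\|_2\le u$ holds if and only if there are numbers $s_i$ with $\sum_i s_i\le u$ and $\left(\begin{smallmatrix}u&v_i\\ v_i&s_i\end{smallmatrix}\right)\succeq0$ for all $i$. Linear inequalities can be written as diagonal blocks. Conversely, a block of order two is a second-order cone constraint. So second-order cone feasibility is the problem of deciding whether
\begin{equation}\label{e-lmi}
A^{(0)}+x_1A^{(1)}+\dots+x_mA^{(m)}\succeq0
\end{equation}
has a solution, where the matrices $A^{(i)}$ have blocks of order two.

By an \emph{operation} we mean an addition, subtraction, multiplication, division, or comparison of real numbers. No constants other than $0$ and $1$ are built in. The problem $\PosSLP$ asks whether the integer computed from $1$ by a given straight-line program over $\{+,-,\times\}$ is positive. A problem with binary input can be decided with polynomially many operations if and only if it belongs to $\mathrm P^{\PosSLP}$~\cite{ABKM09}.

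\section{Preliminary results on centers}\label{sec-centers}

Let $\cQ$ be a positive definite operator on $\Sy$, and put $\|X\|_\cQ^2\defi\langle X,\cQ X\rangle$. The \emph{center} $X(\cQ)$ is the unique minimizer over $X\succ0$ of
\[
f_\cQ(X)\defi\tfrac12\|X\|_\cQ^2-\ln\det X .
\]
It is characterized by $X\succ0$ and $\cQ X=X^{-1}$. Hence $\|X(\cQ)\|_\cQ^2=\nu$ and $X(\cQ^{-1})=X(\cQ)^{-1}$. If $\cG$ is the map $X\mapsto GXG$ for an invertible $G\in\Sy$, then $X(\cG\cQ\cG)=\cG^{-1}X(\cQ)$.

Two positive definite matrices $X,Z$ are said to be \emph{$\theta$-close} if $\theta^{-1}Z\preceq X\preceq\theta Z$.

\begin{lemma}\label{lem-compare}
Every $Z\succeq0$ in $\Sy$ satisfies $Z\preceq\sqrt\nu\,\|Z\|_\cQ\,X(\cQ)$. In particular, $\cQ\preceq\theta^2\cQ'$ implies $X(\cQ')\preceq\nu\theta X(\cQ)$.
\end{lemma}
\begin{proof}
Put $X=X(\cQ)$. Then $Z\preceq\langle X^{-1},Z\rangle X$, and $\langle X^{-1},Z\rangle=\langle\cQ X,Z\rangle\le\sqrt\nu\,\|Z\|_\cQ$.
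\end{proof}

\begin{lemma}\label{lem-stable}
Suppose that $X=X(\cQ)$ and $X'=X(\cQ')$ are $\theta$-close to $I$. Let $\cR=(\Id+\cQ)^{-1}$ and $\cR'=(\Id+\cQ')^{-1}$. Then $\|X-X'\|\le4\sqrt\nu\,\theta^5\|\cR-\cR'\|_{\mathrm{op}}$.
\end{lemma}
\begin{proof}
Let $Y,Y'$ be the inverses of $X,X'$. Put $U=X-X'$, $V=Y-Y'$, and $B=(\cR-\cR')(X'+Y')$. We have $\cR'(X'+Y')=X'$, so $\cR(X'+Y')=X'+B$, which means that $\cQ(X'+B)=Y'-B$. Thus $\cQ(U-B)=V+B$, and
\[
0\le\langle U-B,V+B\rangle\le\langle U,V\rangle+\|B\|(\|U\|+\|V\|).
\]
Since $V=-YUY'$, we have $\langle U,V\rangle\le-\theta^{-2}\|U\|^2$ and $\|V\|\le\theta^2\|U\|$. Therefore $\|U\|\le2\theta^4\|B\|$. Finally, $\|X'+Y'\|\le2\theta\sqrt\nu$.
\end{proof}

The function $f_\cQ$ is self-concordant. Let $\lambda$ be its Newton decrement at $X$; the number $\lambda^2$ is a rational function of $X$ and $\cQ$. We use three standard facts~\cite[Section~4.1]{Nes04}. First, if $s\lambda\le1/2$, the Newton step damped by the factor $s$ stays in the domain and decreases $f_\cQ$ by at least $s(1-s)\lambda^2$. With $s=1/(2+\lambda^2)$, the decrease is at least $1/66$ as long as $\lambda\ge1/4$. Second, if $\lambda\le1/4$, the full step leads to a decrement of at most $2\lambda^2$. Third, if $\lambda\le1/4$, then $X$ is within $2\lambda$ of $X(\cQ)$ in the Hessian norm at $X(\cQ)$.

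For $\varepsilon\le1/10$, we call $X$ an \emph{$\varepsilon$-center} of $\cQ$ if $\lambda\le\varepsilon/2$. This property can be checked, and it implies
\begin{equation}\label{e-approx}
(1-\varepsilon)X(\cQ)\preceq X\preceq(1+\varepsilon)X(\cQ),\qquad\|X-X(\cQ)\|_\cQ\le\varepsilon .
\end{equation}
Starting from $X$, we reach an $\varepsilon$-center in $O\bigl(f_\cQ(X)-\min f_\cQ+\log\log(1/\varepsilon)\bigr)$ Newton steps.

\begin{lemma}\label{lem-feas}
Let $L\subset\Sy$ be a subspace containing a matrix $Z$ with $c^{-1}I\preceq Z\preceq I$. Let $\Pi$ be the orthogonal projection onto $L^\perp$, and let $X$ be a $\frac1{10}$-center of $\cQ=\Id+64\nu^3c^2\,\Pi$. Then $\hat X=X-\Pi X\in L$ satisfies $\hat X\succeq I/(2\nu c)$ and $\|\hat X\|\le2\sqrt\nu$.
\end{lemma}
\begin{proof}
We have $\|Z\|_\cQ=\|Z\|\le\sqrt\nu$, so Lemma~\ref{lem-compare} and~\eqref{e-approx} give $X\succeq0.9\,I/(\nu c)$. Moreover $\|X\|_\cQ\le2\sqrt\nu$, so $\|X\|\le2\sqrt\nu$ and $\|\Pi X\|\le1/(4\nu c)$.
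\end{proof}

The next lemma shows that a rough estimate of a center can be refined at a cost independent of the conditioning of $\cQ$.

\begin{lemma}\label{lem-recenter}
There is a procedure \textsc{Recenter} which, given $\cQ$, $Z\succ0$, $\theta\ge1$, and $\varepsilon\le1/10$, either returns an $\varepsilon$-center of $\cQ$ or fails. It does not fail if $Z$ is $\theta$-close to $X(\cQ)$. Its number of operations is polynomial in $N$, $\theta$, and $\log\log(1/\varepsilon)$.
\end{lemma}
\begin{proof}
Assume that $Z$ is $\theta$-close to $X(\cQ)$, and first that $Z=I$. The graph $L=\{(X,\cQ X)\}$ is a subspace of $\Sy\times\Sy$. It contains $\theta^{-1}(X(\cQ),X(\cQ)^{-1})$, so Lemma~\ref{lem-feas} applies to it with $c=\theta^2$ and $2N$ blocks. The operator of that lemma lies between $\Id$ and a polynomial multiple of $\Id$. Hence Newton's method, started at the identity matrix, finds a $\frac1{10}$-center of it in polynomially many steps. We obtain $X$ and $Y=\cQ X$ whose eigenvalues lie in $[1/(4\nu\theta^2),2\sqrt{2\nu}]$. For every $X'\succ0$,
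\[
f_\cQ(X')\ge\langle X',Y\rangle-\tfrac12\langle X,Y\rangle-\ln\det X'\ge\nu+\ln\det Y-\tfrac12\langle X,Y\rangle .
\]
So $f_\cQ(X)-\min f_\cQ\le\langle X,Y\rangle-\ln\det X-\ln\det Y=O(\nu\log(\nu\theta))$, and we finish by Newton's method on $f_\cQ$.

A general $Z$ is reduced to $I$ by a congruence. No square root has to be computed, because Newton's method is affine invariant. It suffices to start at $(Z,Z^{-1})$ and to use the squared norm $\tr\bigl((Z^{-1}X)^2\bigr)+\tr\bigl((ZY)^2\bigr)$ on $\Sy\times\Sy$. The procedure fails if $X$ is not positive definite or if the above step counts are exceeded.
\end{proof}

\section{A tropical cutting plane method}\label{sec-cut}

This section is devoted to the following result, which holds in the Turing model.

\begin{theorem}\label{th-cut}
There is a deterministic algorithm which, given integers $n,R\ge1$, submits queries $x\in\Z^n$ and receives an arbitrary answer $k\in[n]$ to each of them. It stops in time polynomial in $n$ and $\log(R+1)$. Whatever the answers, no point of $\{0,\dots,R\}^n$ belongs to all the cuts $H(x,k)$ obtained.
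\end{theorem}

\begin{corollary}\label{cor-ball}
Let $\cS\subset\R^n$ be a tropical cone given by a separation oracle, and let $\varepsilon,R>0$ be given. Suppose that $\cS$ contains a ball $\{x\colon\|x-z\|_{\mathrm H}\le\varepsilon\}$ with $\|z\|_{\mathrm H}\le R$. Then one can find $x\in\Z^n$ with $\varepsilon x\in\cS$ in time polynomial in $n$ and $\log(2+R/\varepsilon)$.
\end{corollary}
\begin{proof}
We may assume that $\min_iz_i=0$. The tropical cone $\varepsilon^{-1}\cS$ contains $\lfloor z/\varepsilon\rfloor$, which belongs to $\{0,\dots,\lceil R/\varepsilon\rceil\}^n$. By Theorem~\ref{th-cut}, its oracle cannot answer all the queries with cuts.
\end{proof}

\begin{remark}
Let $F\colon\R^n\to\R^n$ be order-preserving and additively homogeneous, with $F(v)=\rho+v$ and $\rho>0$. The set $\{x\colon x\le F(x)\}$ is a tropical cone containing the Hilbert ball of radius $\rho=\cond(F)^{-1}$ around $v$, see~\cite{AGKS18}. Any single index $k$ with $x_k>F_k(x)$ is a valid answer of its oracle. Thus the ratio $R/\varepsilon$ in Corollary~\ref{cor-ball} plays the role of $R(F)\cond(F)$.
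\end{remark}

\subsection{Description of the algorithm}
We fix the absolute constants
\[
\Lambda=2^{300},\quad r=\Lambda^{5000},\quad d=\frac{2r}{\Lambda},\quad\eta=\frac1{16\Lambda},\quad q=512\cdot306,\quad C=4\cdot256^{q+1}.
\]
Since $\log r=1500000$ and $\log C=1253386$, they satisfy
\begin{equation}\label{e-const}
\Bigl(1-\frac1{512}\Bigr)^q\le\frac\eta4,\qquad
\frac{\eta r}{2\Lambda^7}\ge2C+2\ln(8r),\qquad
2\eta r+\ln(8r)\le\frac d{10},\qquad
\sum_{i=1}^r\frac1i\le2^{21}.
\end{equation}
Let $D$ be the least odd integer with $2^D\ge2n+\log(R+1)$. The algorithm traverses the complete $r$-ary tree of height $D$, whose size is polynomial in $n$ and $\log(R+1)$. Leaves have height $0$.

The \emph{content} of a set $S$ of leaves at a node $v$ is defined as follows. If $v$ is a leaf, $\kappa_v(S)$ is $1$ if $v\in S$ and $0$ otherwise. If $v$ is an internal node,
\begin{equation}\label{e-content}
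\kappa_v(S)\defi\min\Bigl(1,\frac1d\sum_{w\text{ child of }v}\kappa_w(S)\Bigr).
\end{equation}
The content increases with $S$. Since $d\le r$, it is at least the proportion of the leaves below $v$ that belong to $S$.

Before it visits a child, a node of height $h$ chooses a \emph{proposal} $y^h\in\Z^n$ for this child. A node of height $h$ thus inherits proposals $y^{h+1},\dots,y^D$ from its ancestors. We also set $y^{D+1}\defi(R,\dots,R)$. A leaf submits the entrywise median of $y^1,\dots,y^D$ as its query.

The proposals are chosen by a weighted set $\cE$ of \emph{experts}. At a node of height $h$, each expert $e$ has a loss function $U_e\colon\Z^n\to\Z$. There are two kinds of experts.
\begin{itemize}
\item A \emph{buyer} consists of a height $g\in[D+1]$ and of $q+1$ pairs $(i_0,b_0),\dots,(i_q,b_q)$ in $[n]\times\{0,\dots,R\}$. It stands for the guess that a point $a$ with $a_{i_l}=b_l$ satisfies all the cuts. If $g\le h$, its loss is zero. If $g>h$, its loss is
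\begin{equation}\label{e-loss}
U_e(y)\defi\max\bigl(b_0-y^g_{i_0},\ b_1-y_{i_1},\dots,\ b_q-y_{i_q}\bigr).
\end{equation}
The first term does not depend on $y$ and is called the \emph{threshold} of the buyer.
\item There is one \emph{seller} for each $k\in[n]$, with loss $U_e(y)\defi\max(0,y_k+1)$.
\end{itemize}
The algorithm calls the procedure of Figure~\ref{algo-search} at the root, with \emph{wealth} $W_e=1$ for every expert. The number of experts is exponential in $\log R$. We show in Section~\ref{sec-impl} that the minimizers exist and that the procedure can be run in polynomial time.

\begin{figure}[t]
\small
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{procedure} \textsc{Search}$(v,W)$, where $v$ has height $h$\\
\>\textbf{if} $h=0$ \textbf{then} query the median $x$ of $y^1,\dots,y^D$, record the answer, and \textbf{return} $W$\\
\>\textbf{for} each child $w$ of $v$, in turn, \textbf{do}\\
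\>\>$y^h\defi$ a minimizer of $\sum_eW_eU_e$ over $\Z^n$\\
\>\>$W'\defi\textsc{Search}(w,W/r)$\\
\>\>for $k\in[n]$, $S_k\defi$ the set of leaves below $w$ with answer $k$ and query $x$ such that $x_k\le y^h_k$\\
\>\>$A\defi\{k\in[n]\colon\kappa_w(S_k)=1\}$\\
\>\>for $e\in\cE$, $\gamma_e(w)\defi\eta\bigl(U_e(y^h)-U_e(y^h+\one_{[n]\setminus A})\bigr)+\frac12\bigl(U_e(y^h)-U_e(y^h-\one_A)\bigr)$\\
\>\>for $e\in\cE$, $W_e\defi(1-1/r)(1+\gamma_e(w))W_e+W'_e$\\
\>\textbf{return} $W$
\end{tabbing}
\caption{The tropical cutting plane method.}\label{algo-search}
\end{figure}

The set $A$ consists of the coordinates that the algorithm is willing to lower. A single answer $k$ is weak evidence for lowering $k$, because the query may have been too low in another coordinate. A majority vote would be too demanding, because each index may be the answer at only a fraction $1/n$ of the leaves. The content is an intermediate criterion. We shall see that misleading answers of large content make some buyers too rich. On the other hand, a frequent answer has content one at many heights, and this makes a seller too rich unless its coordinate has already been pushed below zero.

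\subsection{The growth of wealth}
All the terms in~\eqref{e-loss} are integers. Hence the gain $\gamma_e(w)$ of a buyer with $g>h$ depends only on which terms attain the maximum at $y^h$. It equals $-1/2$ if one of these terms is $b_l-y_{i_l}$ with $l\ge1$ and $i_l\in A$. Otherwise it equals $0$ if the threshold attains the maximum, and $\eta$ if it does not. The gain of the seller $k$ lies in $[-\eta,1/2]$, and it equals $1/2$ if $k\in A$ and $y^h_k\ge0$. In particular, all wealths remain positive.

Let $M_e(v)$ be the wealth of $e$ returned by the node $v$ divided by the wealth of $e$ that $v$ received, and put
\[
L_e(v)\defi\ln\Bigl(1+\frac{M_e(v)}{2r}\Bigr)\ge0 .
\]

\begin{lemma}\label{lem-wealth}
Every expert satisfies $L_e(\mathrm{root})<2^{100D}$. Moreover, at every internal node $v$,
\begin{equation}\label{e-rec}
L_e(v)\ge-\ln(8r)+\sum_{w\text{ child of }v}\bigl(\ln(1+\gamma_e(w))+L_e(w)\bigr).
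\end{equation}
\end{lemma}
\begin{proof}
Since $y^h$ is a minimizer, $\sum_eW_e\gamma_e(w)\le0$. By induction on the height, no call increases the total wealth. Hence $M_e(\mathrm{root})\le|\cE|=n+(D+1)(n(R+1))^{q+1}$. By the choice of $D$, this gives $L_e(\mathrm{root})\le(q+2)2^D<2^{100D}$.

The visit of $w$ multiplies $W_e$ by $\alpha+M_e(w)/r$, where $\alpha=(1-1/r)(1+\gamma_e(w))\le2$. This factor is at least $\alpha\,(1+M_e(w)/(2r))$. We take the product over $w$, and use $(1-1/r)^r\ge1/4$ and $L_e(v)\ge\ln(M_e(v)/(2r))$.
\end{proof}

\subsection{The gain of the buyers}
In this subsection we fix a run of the algorithm, and we assume that some $a\in\{0,\dots,R\}^n$ belongs to all the cuts. For $t\in\Z$, let $\mathcal B_t$ be the set of leaves whose query $x$ satisfies $\max_i(a_i-x_i)>t$. The assumption on $a$ is used only in the next lemma.

\begin{lemma}\label{lem-feedback}
Let $y$ and $A$ be the proposal and the set computed for a child $w$. If $\kappa_w(\mathcal B_t)<1$, then $a_k-y_k<t$ for every $k\in A$.
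\end{lemma}
\begin{proof}
Suppose that $a_k-y_k\ge t$. At each leaf of $S_k$ we have $a\in H(x,k)$ and $x_k\le y_k$, so $\max_i(a_i-x_i)>a_k-x_k\ge t$. Thus $S_k\subset\mathcal B_t$, and $\kappa_w(S_k)<1$.
\end{proof}

A \emph{context} at a node $v$ of height $h$ is a triple $(g,j,\omega)$, with $h<g\le D+1$, $j\in[n]$, and $\omega\in\R^n$, such that the threshold $t\defi a_j-y^g_j$ satisfies
\[
\omega_i\ge256^{n_i}\quad\text{for all }i,\qquad\text{where }n_i\defi\bigl|\{l\colon h<l\le D,\ a_i-y^l_i>t\}\bigr| .
\]
We write $|\omega|=\sum_i\omega_i$, and we view $\bar\omega=\omega/|\omega|$ as a probability measure on $[n]$. The \emph{slack} and the \emph{strength} of the context are
\[
\sigma\defi\frac{16^D}{4^h|\omega|},\qquad z\defi\kappa_v(\mathcal B_t)\,\sigma^{300}.
\]

A buyer is \emph{truthful} if $b_l=a_{i_l}$ for all $l$. It is then determined by $(g,i_0,\dots,i_q)$. We attach to the context the following measure on truthful buyers, where $\delta$ denotes a Dirac mass:
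\begin{equation}\label{e-pi}
\pi\defi\delta_g\otimes\delta_j\otimes\bar\omega^{\otimes q}+\sum_{l=1}^h2^{l-h-1}\,\delta_l\otimes\bar\omega\otimes\bar\omega^{\otimes q}.
\end{equation}
Its total mass is at most $2$. The buyers in the first term have threshold $t$. The other ones have loss zero at $v$, and hence gain zero.

\begin{proposition}\label{prop-buyers}
Every context of strength $z\ge1$ at a node $v$ satisfies $\int L_e(v)\,d\pi(e)\ge2Cz$.
\end{proposition}
\begin{proof}
We argue by induction on the height $h$. Let $v$ be a leaf. If $v\notin\mathcal B_t$, then $z=0$. If $v\in\mathcal B_t$, then $n_i>D/2$ for some $i$, because the query is a median. So $|\omega|>16^D$ and $z<1$. There is thus nothing to prove for $h=0$.

Let $h\ge1$ and $z\ge1$. Since contents are at most one, $\sigma\ge1$. For a child $w$, put
\[
z_w\defi\kappa_w(\mathcal B_t)\,\sigma^{300},\qquad P_w\defi\int\bigl(\ln(1+\gamma_e(w))+L_e(w)\bigr)\,d\pi(e).
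\]
The first term of the integrand contributes at least $-\ln2$. By the induction hypothesis, we get:
\begin{equation}\label{e-child}
\text{if a context at $w$ has strength $z'\ge1$ and measure $\pi'\le C\pi$, then $P_w\ge2z'-1\ge z'$.}
\end{equation}

Let $y$ be the proposal for $w$, and put $s_i=a_i-y_i$. For $u\in\Z$, let $\omega^u$ be obtained from $\omega$ by multiplying by $256$ the entries $i$ with $s_i>u$. We always have $\overline{\omega^u}\le256\,\bar\omega$. If $\bar\omega(s>u)\le1/256$, then $|\omega^u|\le2|\omega|$, so a context at $w$ with weights $\omega^u$ has slack at least $2\sigma$. We claim that
\begin{equation}\label{e-claim}
P_w\ge0,\qquad\text{and}\qquad P_w\ge\frac{\eta\,z_w}{2\Lambda^6}\quad\text{if }z_w\ge\frac1\Lambda .
\end{equation}

\emph{Case 1: $\bar\omega(s>t)\le1/256$.} The triple $(g,j,\omega^t)$ is a context at $w$. Its strength is at least $\Lambda z_w$, and its measure is at most $2\cdot256^{q+1}\pi$. If $z_w\ge1/\Lambda$, the claim follows from~\eqref{e-child}. Otherwise $\kappa_w(\mathcal B_t)<1$, since $\sigma\ge1$. By Lemma~\ref{lem-feedback}, we then have $s_k<t$ for all $k\in A$. So every truthful buyer with threshold $t$ has a nonnegative gain, and $P_w\ge0$.

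\emph{Case 2: $\bar\omega(s>t)>1/256$ and $z_w\ge\Lambda^6$.} The triple $(g,j,256\,\omega)$ is a context at $w$. Its slack is $\sigma/64$, so its strength is $\Lambda^{-6}z_w\ge1$. Its measure is at most $2\pi$. The claim follows from~\eqref{e-child}.

\emph{Case 3: $\bar\omega(s>t)>1/256$ and $z_w<\Lambda^6$.} It suffices to prove that $P_w\ge\eta/2$. Let
\[
J\defi\bigl\{i\in[n]\colon\bar\omega(s>s_i)\le1/256\ \text{ and }\ \bar\omega(s\ge s_i)\ge1/512\bigr\}.
\]
Sorting the indices by decreasing $s_i$ shows that the first condition holds on a set of mass more than $1/256$, and that the second one fails on a set of mass less than $1/512$. So $\bar\omega(J)\ge1/512$. Moreover $s_i>t$ for $i\in J$, by the first condition.

Suppose that $\kappa_w(\mathcal B_{s_i})<1$ for some $i\in J$. Then $s_k<s_i$ for all $k\in A$, by Lemma~\ref{lem-feedback}. A truthful buyer with threshold $t$ therefore gains $\eta$ as soon as $s_{i_l}\ge s_i$ for some $l\ge1$. By~\eqref{e-const}, this event has probability at least $1-\eta/4$ under the first term of~\eqref{e-pi}. Hence
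\[
P_w\ge(1-\eta/4)\ln(1+\eta)-(\eta/4)\ln2\ge\eta/2 .
\]

Suppose now that $\kappa_w(\mathcal B_{s_i})=1$ for all $i\in J$. For each $i\in J$, the triple $(h,i,\omega^{s_i})$ is a context at $w$, because its threshold $s_i$ exceeds $t$. Its strength is at least one. Let $\pi'$ be the average of the measures of these contexts, when $i$ is drawn from $\bar\omega$ conditioned on $J$. The first terms contribute at most $512\cdot256^q\,\delta_h\otimes\bar\omega^{\otimes(q+1)}$, which is $C$ times the term $l=h$ of $\pi$. The other terms are at most $2\cdot256^{q+1}$ times the terms $l<h$ of $\pi$. So $\pi'\le C\pi$. The induction hypothesis gives $\int L_e(w)\,d\pi'\ge2C$, and hence $P_w\ge1$. This proves~\eqref{e-claim}.

By~\eqref{e-content}, $\sum_wz_w\ge dz=2rz/\Lambda$. The children with $z_w<1/\Lambda$ account for at most $r/\Lambda\le rz/\Lambda$ of this sum. Integrating~\eqref{e-rec} and using~\eqref{e-claim} and~\eqref{e-const}, we conclude that
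\[
\int L_e(v)\,d\pi(e)\ge\frac{\eta rz}{2\Lambda^7}-2\ln(8r)\ge2Cz.\qedhere
\]
\end{proof}

\subsection{The gain of a seller}
Consider a leaf with query $x$ and answer $k$. Its \emph{type} consists of the index $k$, the set $T=\{h\in[D]\colon y^h_k\ge x_k\}$, and the truth value of $x_k\ge0$. Since $x$ is a median, $|T|>D/2$. There are at most $2n\,2^D\le4^D$ types. We fix a type shared by a proportion at least $4^{-D}$ of the leaves, and we denote by $S$ the set of these leaves.

\begin{proposition}\label{prop-seller}
If $x_k\ge0$ at the leaves of $S$, then the seller $k$ satisfies $L_k(\mathrm{root})\ge2^{100D}$.
\end{proposition}
\begin{proof}
We first extract a subtree with uniform branching, by a standard pigeonhole argument. Put $V_0=S$. Given a set $V_{h-1}$ of nodes of height $h-1$, let $m_i$ be the number of nodes with at least $i$ children in $V_{h-1}$. Then $\sum_{i\le r}m_i=|V_{h-1}|$. By the last inequality in~\eqref{e-const}, some $d_h\in[r]$ satisfies $d_hm_{d_h}\ge2^{-21}|V_{h-1}|$. Let $V_h$ be the set of nodes with at least $d_h$ children in $V_{h-1}$. The set $V_D$ consists of the root, so $d_1\cdots d_D\ge2^{-21D}|S|\ge2^{-23D}r^D$. That is,
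\[
\sum_{h=1}^D\log(r/d_h)\le23D .
\]

Call an interval $\mathcal I\subset[D]$ \emph{thin} if $\prod_{l\in\mathcal I}d_l<d^{|\mathcal I|}$, or equivalently if $\sum_{l\in\mathcal I}\log(r/d_l)>299\,|\mathcal I|$. Let $\Omega$ be the union of the thin intervals. A minimal cover of $\Omega$ by thin intervals covers each point at most twice, so $|\Omega|\le46D/299<D/6$. Hence more than $D/6$ heights $h\in T$ satisfy $h\notin\Omega$ and $h-1\notin\Omega$. Let $h$ be the least of them, so that $D-h+1>D/6$.

Unrolling~\eqref{e-content}, we see that every $w\in V_{h-1}$ satisfies
\[
\kappa_w(S)\ge\min_{1\le i\le h}\ \prod_{l=i}^{h-1}\frac{d_l}d=1,
\]
because no interval ending at $h-1$ is thin. Since $h\in T$, the leaves of $S$ below $w$ satisfy $0\le x_k\le y^h_k$. So $k$ belongs to the set $A$ computed for $w$, and the seller $k$ gains $\gamma_k(w)=1/2$.

Every gain of a seller satisfies $\ln(1+\gamma)\ge-2\eta$. Put $\ell_{h-1}\defi\ln(3/2)$, and $\ell_i\defi\min_{v\in V_i}L_k(v)$ for $i\ge h$. By~\eqref{e-rec} and~\eqref{e-const}, we have $\ell_i\ge d_i\ell_{i-1}-d/10$ for $h\le i\le D$. No interval starting at $h$ is thin. Therefore
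\[
\frac{\ell_D}{d_h\cdots d_D}\ge\ln\frac32-\frac d{10}\sum_{i\ge1}d^{-i}\ge\frac15 ,
\]
and $\ell_D\ge d^{D/6}/5\ge2^{100D}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-cut}}\label{sec-impl}
Suppose that some $a\in\{0,\dots,R\}^n$ belongs to all the cuts. By Lemma~\ref{lem-wealth} and Proposition~\ref{prop-seller}, we have $x_k<0$ at the leaves of $S$. Consider the context $(D+1,1,\one_{[n]})$ at the root. Its threshold is $t=a_1-R\le0$, so $S\subset\mathcal B_t$ and $\kappa_{\mathrm{root}}(\mathcal B_t)\ge4^{-D}$. Its slack is $4^D/n\ge2^D$, so its strength is at least $2^{298D}$. By Proposition~\ref{prop-buyers}, some buyer has $L_e(\mathrm{root})\ge2^{298D}$. This contradicts Lemma~\ref{lem-wealth}.

It remains to run the algorithm in polynomial time. We claim that, at height $h$, the function $\Phi=\sum_eW_eU_e$ has a global minimizer in the box $[-1,(D+2-h)R]^n$. Assume that the inherited proposals were chosen in the corresponding boxes. Then all thresholds are at least $-(D+1-h)R$. So lowering a coordinate of $y$ from above the box to $(D+2-h)R$ increases no loss. Neither does raising a coordinate from below the box to $-1$. This proves the claim.

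We next show that $\Phi$ can be evaluated in polynomial time. As in~\cite{Ope26}, we group the buyers by $(g,i_0,\dots,i_q)$. There are polynomially many groups, since $q$ is a constant. Within a group, a buyer is an integer point $b$ of a cube of dimension $q+1$. At a given proposal, the terms attaining the maximum in~\eqref{e-loss} are determined by the position of $b$ relative to a constant number of hyperplanes of the form $b_l-b_{l'}=\text{const}$. Consider the arrangement of these hyperplanes for all past proposals and for the point $y$ at which $\Phi$ is evaluated. The dimension is fixed, so it has polynomially many faces, and they can be listed in polynomial time.

The buyers in one face have had the same gains. They have therefore the same wealth, which is a rational number of polynomial length, obtained by replaying the updates. On each face, $U_e(y)$ is an affine function of $b$. Summing it over the integer points of the face amounts to counting integer points in rational polytopes of dimension at most $q+2$. This takes polynomial time~\cite{Bar94}.

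Finally, $\Phi$ is $\mathrm L^\natural$-convex. Indeed, a function $(y_0,y)\mapsto\max(c_0-y_0,c_1-y_{i_1},\dots,c_q-y_{i_q})$ is submodular and affine along constant vectors, and~\eqref{e-loss} is the restriction of such a function to $y_0=0$. The losses of the sellers are separable and convex. An $\mathrm L^\natural$-convex function given by an evaluation oracle can be minimized over an integer box in time polynomial in the dimension, in the logarithm of the side of the box, and in the length of its values~\cite[Section~10.3]{Mur03}. \qed

\section{Bounding the complexity of second-order cone programming}\label{sec-socp}

\subsection{A separation oracle for the sizes of the blocks}
Fix a positive definite operator $\cQ$ on $\Sy$, and put $X^*=X(\cQ)$ and $Y^*=(X^*)^{-1}$. We define $a\in\Z^{2N+1}$ by
\begin{equation}\label{e-hidden}
a_0\defi0,\qquad a_j\defi\lceil\log\tr X^*_j\rceil,\qquad a_{N+j}\defi\lceil\log\tr Y^*_j\rceil\qquad(j\in[N]).
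\end{equation}
The following result is proved in this subsection and the next one.

\begin{proposition}\label{prop-oracle}
Given $\cQ$ and $x\in\Z^{2N+1}$, one can compute either a $\frac1{10}$-center of $\cQ$ or an index $k$ such that $a\in H(x,k)$. The number of operations is polynomial in $N$ and $\log(2+\|x\|_\infty)$.
\end{proposition}

We may assume that $x_0=0$. We divide the $j$th block of $X^*$ by $2^{x_j}$, by applying a congruence to $\cQ$. Powers of two are computed by repeated squaring. This leaves $a-x$ unchanged if we replace $(x_j,x_{N+j})$ by $(0,x_j+x_{N+j})$. We may thus assume that $x_j=0$ for $j\in[N]$. Put $w_j\defi2^{x_{N+j}}$, and consider the $2N+1$ \emph{ratios}
\[
1,\qquad\tr X^*_j,\qquad\tr Y^*_j/w_j\qquad(j\in[N]).
\]
The entries of $a-x$ are their logarithms, rounded up. Let $E\ge1$ be the largest ratio. Any index whose ratio is at most $E/2$ is a valid answer.

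We have $\tr X^*_j\tr Y^*_j\ge4$. So if some $w_j$ is less than one, then $E\ge2$ and we answer $0$. From now on, $w_j\ge1$ for all $j$, and we put $W\defi\max_jw_j$.

For $1\le\mu\le W$, let $\ell_j(\mu)\defi\min(1,\mu/w_j)$, and let $\ell(\mu)$ be the operator that multiplies the $j$th block by $\ell_j(\mu)$. We define
\[
\cQ_\mu\defi\Id+\bigl(\cQ^{-1}+\ell(\mu)^2\bigr)^{-1},\qquad X(\mu)\defi X(\cQ_\mu),\qquad Y(\mu)\defi X(\mu)^{-1}.
\]

\begin{lemma}\label{lem-path}
For $1\le\mu'\le\mu\le W$ and $j\in[N]$, we have
\begin{gather}
\nu^{-1}\ell_j(\mu)I\preceq X_j(\mu)\preceq\nu I,\label{e-box}\\
X(\mu')\preceq\nu X(\mu),\qquad\mu'Y(\mu')\preceq\nu\mu Y(\mu),\label{e-mono}\\
X^*\preceq2\nu E\,X(\mu),\qquad Y^*\preceq2\nu E\mu\,Y(\mu).\label{e-dom}
\end{gather}
\end{lemma}
\begin{proof}
We have $\Id\preceq\cQ_\mu\preceq2\ell(\mu)^{-2}$. Hence $\|X(\mu)\|^2\le\nu$ and $\|\ell(\mu)Y(\mu)\|^2\le2\nu\le\nu^2$, which gives~\eqref{e-box}. Next, $\cQ_\mu\preceq\cQ_{\mu'}\preceq(\mu/\mu')^2\cQ_\mu$, so~\eqref{e-mono} follows from Lemma~\ref{lem-compare}. Finally, $\cQ_\mu\preceq\Id+\cQ$ and $\cQ_\mu^{-1}\preceq\cQ^{-1}+\ell(\mu)^2$. So
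\[
\|X^*\|^2_{\cQ_\mu}\le NE^2+\nu,\qquad\|Y^*\|^2_{\cQ_\mu^{-1}}\le\nu+N\mu^2E^2 .
\]
Lemma~\ref{lem-compare}, applied to $\cQ_\mu$ and to $\cQ_\mu^{-1}$, gives~\eqref{e-dom}.
\end{proof}

We let $\mu$ decrease from $W$ to $1$ through powers of two, and we maintain an $\varepsilon$-center $\tilde X$ of $\cQ_\mu$. All calls to \textsc{Recenter} use the parameters
\[
\varepsilon\defi\frac1{10\nu W},\qquad\theta\defi6\Gamma^3,\qquad\text{where }\Gamma\defi32\nu^2.
\]
By~\eqref{e-box}, we can start at $\mu=W$ by calling \textsc{Recenter} with $Z=I$. At each value of $\mu$ that we visit, we make two tests.
\begin{itemize}
\item If $\tr\tilde X_j<1/(6\nu)$ for some $j$, we answer $j$. Indeed, $\tr X_j(\mu)\le1/(4\nu)$ by~\eqref{e-approx}, so $\tr X^*_j\le E/2$ by~\eqref{e-dom}.
\item If $\ell_j(\mu)\tr\tilde X_j^{-1}<1/(6\nu)$ for some $j$, we answer $N+j$. Indeed, $\ell_j(\mu)\tr Y_j(\mu)\le1/(4\nu)$. By~\eqref{e-box}, this excludes $\ell_j(\mu)=1$, so $\ell_j(\mu)=\mu/w_j$. Then $\tr Y^*_j/w_j\le E/2$ by~\eqref{e-dom}.
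\end{itemize}
If neither test gives an answer, then $\mu$ is \emph{tight}, meaning that
\begin{equation}\label{e-tight}
\tr X_j(\mu)\ge\frac1{8\nu}\quad\text{and}\quad\ell_j(\mu)\tr Y_j(\mu)\ge\frac1{8\nu}\qquad\text{for all }j\in[N].
\end{equation}

If we reach $\mu=1$ without an answer, we call \textsc{Recenter} on $\cQ$ with $Z=\tilde X$. If $E<2$, then $X^*$ is $4\nu$-close to $X(1)$ by~\eqref{e-dom}, and the call succeeds. So we either obtain a $\frac1{10}$-center of $\cQ$, or we know that $E\ge2$ and answer $0$.

By~\eqref{e-mono}, we can always move from $\mu$ to $\mu/2$ by calling \textsc{Recenter} with $Z=\tilde X$. This would take $\log W$ steps. We next reduce the number of steps to a polynomial in $N$ and $\log\log(4W)$.

\subsection{Long steps along the path}
Let $\mu_1<\mu_0$ be consecutive elements of $\{1,w_1,\dots,w_N\}$. We call $[\mu_1,\mu_0]$ a \emph{phase}, and we call a block \emph{active} if $w_j\ge\mu_0$. During the phase, $\ell_j(\mu)=\mu/w_j$ for the active blocks and $\ell_j(\mu)=1$ for the other ones. There are at most $N$ phases.

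We may assume that $\mu_0$ is tight. Let $\mu_*$ be the least tight power of two in the phase. This number is used only in the analysis. We express each block in an orthonormal basis in which $X_j(\mu_*)$ is diagonal, with its larger eigenvalue first.

\begin{lemma}\label{lem-straight}
For $\mu_*\le\mu\le\mu_0$, each block $X_j(\mu)$ is $\Gamma$-close to $\diag(1,\ell_j(\mu))$.
\end{lemma}
\begin{proof}
For an inactive block this follows from~\eqref{e-box}. Let $j$ be active, and put $\ell=\ell_j(\mu)$. By~\eqref{e-tight} at $\mu_*$ and by~\eqref{e-mono},
\[
X_j(\mu)\succeq\frac1{16\nu^2}\diag(1,0),\qquad Y_j(\mu)\succeq\frac1{16\nu^2}\diag(0,\ell^{-1}).
\]
By~\eqref{e-box}, we also have $X_j(\mu)\succeq\nu^{-1}\diag(0,\ell)$ and $Y_j(\mu)\succeq\nu^{-1}\diag(1,0)$. Averaging gives $X_j(\mu)\succeq\Gamma^{-1}\diag(1,\ell)$ and $Y_j(\mu)\succeq\Gamma^{-1}\diag(1,\ell^{-1})$.
\end{proof}

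Thus we could jump to $\mu_*$ if we knew these bases. Lemma~\ref{lem-straight} shows that $X_j(\mu)$ determines the $j$th basis up to an angle of about $\sqrt{\ell_j(\mu)}$, which is not enough for a long step. We obtain a better accuracy from a symmetry, by means of the following lemma.

\begin{lemma}\label{lem-rational}
Let $\varphi$ and $\psi\ne0$ be real polynomials of degree at most $\Delta$, with $|\varphi|\le|\psi|$ on $\R$. Let $s>0$ and $\rho\ge4$, and suppose that $\psi$ has no complex root $\zeta$ with $s/\rho<|\zeta|<s\rho$. Then $f=\varphi/\psi$ satisfies $|f(s)-f(-s)|\le16\cdot8^\Delta/\rho$.
\end{lemma}
\begin{proof}
Let $c\in\{2s/\rho,\,s\rho/2\}$, and let $\xi$ be a complex number of modulus $c$. Each root $\zeta$ of $\psi$ has $|\zeta|\le c/2$ or $|\zeta|\ge2c$, so $|u-\zeta|\le3|\xi-\zeta|$ for $u\in[-c,c]$. Hence $\max_{[-c,c]}|\psi|\le3^\Delta|\psi(\xi)|$. Bernstein's inequality on the growth of polynomials off an interval gives $|\varphi(\xi)|\le(1+\sqrt2)^\Delta\max_{[-c,c]}|\varphi|$. So $|f|\le8^\Delta$ on both circles. By Cauchy's estimates, the Laurent coefficients $f_i$ of $f$ in the annulus satisfy $|f_i|s^i\le8^\Delta(2/\rho)^{|i|}$. Only the odd $i$ contribute to $f(s)-f(-s)$, and summing over them gives the bound.
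\end{proof}

\begin{lemma}\label{lem-long}
There are a set $\Sigma\subset\R$ of $O(N^2)$ points, containing $\log\mu_0$ and $\log\mu_*$, and a number $p_0=O(N^2)$, with the following property. Let $\mu\in[\mu_*,\mu_0]$, and suppose that $\log\mu$ is at distance at least $2p$ from $\Sigma$, where $p\ge p_0$. Let $\tilde X$ be an $\varepsilon$-center of $\cQ_\mu$, let $\mu'=2^{-p}\mu$, and define
\begin{equation}\label{e-pred}
Z_j\defi\tilde X_j^2+\ell_j(\mu')I\quad\text{if $j$ is active},\qquad Z_j\defi I\quad\text{otherwise}.
\end{equation}
Then $Z$ is $\theta$-close to $X(\mu')$.
\end{lemma}
\begin{proof}
For real $s\ne0$, let $\cG_s$ be the congruence by the matrix whose blocks are $\diag(1,s/\sqrt{w_j})$ for active $j$ and $I$ otherwise. In this proof, we define $\cQ_{s^2}$ for all such $s$ by the formulas of the current phase. Put
\[
\cR(s)\defi(\Id+\cG_s\cQ_{s^2}\cG_s)^{-1}.
\]
The space $\Sy$ has dimension $3N$. By Cramer's rule, applied twice, the entries of $\cR(s)$ in an orthonormal basis of $\Sy$ are quotients of polynomials in $s$ of degree $\Delta=O(N^2)$, with a common denominator $\psi$. They are bounded by one on the real line, since $0\preceq\cR(s)\preceq\Id$. Let $\Sigma$ consist of $\log\mu_0$, $\log\mu_*$, and the numbers $2\log|\zeta|$ for the nonzero roots $\zeta$ of $\psi$.

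Let $s=\sqrt\mu$. Lemma~\ref{lem-rational} applies with $\rho=2^p$, and gives $\|\cR(s)-\cR(-s)\|_{\mathrm{op}}\le2^{O(N^2)-p}$. The operators $\cG_{\pm s}\cQ_\mu\cG_{\pm s}$ have the centers $\cG_{\pm s}^{-1}X(\mu)$, and both centers are $\Gamma$-close to $I$ by Lemma~\ref{lem-straight}. Fix an active block $j$, and put $\ell=\ell_j(\mu)$ and $\ell'=\ell_j(\mu')=2^{-p}\ell$. Write
\[
X_j(\mu)=\begin{pmatrix}\alpha&\beta\\ \beta&\gamma\end{pmatrix},\qquad\text{so that}\qquad
\bigl(\cG_{\pm s}^{-1}X(\mu)\bigr)_j=\begin{pmatrix}\alpha&\pm\beta/\sqrt\ell\\ \pm\beta/\sqrt\ell&\gamma/\ell\end{pmatrix}.
\]
Lemma~\ref{lem-stable} yields $|\beta|\le\Theta2^{-p}\sqrt\ell=\Theta2^{-p/2}\sqrt{\ell'}$, with $\Theta=2^{O(N^2)}$. We also have $\ell\le\mu/\mu_0\le2^{-2p}$, so $\gamma\le\Gamma\ell\le\Gamma2^{-p/2}\sqrt{\ell'}$. Finally, $\|\tilde X_j-X_j(\mu)\|_{\mathrm{op}}\le\nu\varepsilon\le\sqrt{\ell'}/10$, because $\ell'\ge1/W$. For a suitable $p_0=O(N^2)$, it follows that
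\[
\|\tilde X_j-\diag(\alpha,0)\|_{\mathrm{op}}\le\sqrt{\ell'} .
\]
For $u\in\R^2$, we have $u^\top Z_ju=\|\tilde X_ju\|_2^2+\ell'\|u\|_2^2$, and $\|\tilde X_ju\|_2$ differs from $\alpha|u_1|$ by at most $\sqrt{\ell'}\|u\|_2$. So $Z_j$ is $3$-close to $\diag(\alpha^2+\ell',\ell')$. Since $\Gamma^{-1}\le\alpha\le\Gamma$, it is $6\Gamma^2$-close to $\diag(1,\ell')$. We have $\mu'\ge\mu_*$, so Lemma~\ref{lem-straight} at $\mu'$ concludes the proof, for active and inactive blocks alike.
\end{proof}

\begin{proof}[End of the proof of Proposition~\ref{prop-oracle}]
The matrix~\eqref{e-pred} does not depend on the choice of bases, so we can compute it. At the current value $\mu>\mu_1$, we try all $p\in\{2,4,8,\dots\}$ such that $\mu'=2^{-p}\mu\ge\mu_1$, by calling \textsc{Recenter} on $\cQ_{\mu'}$ with the matrix~\eqref{e-pred}. We keep the largest $p$ for which the call succeeds. If there is none, we move to $\mu/2$.

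Suppose that $\mu\ge\mu_*$, and let $\delta$ be the distance from $\log\mu$ to $\Sigma$. Each step decreases $\log\mu$ by at least one. If $\delta\ge4p_0$, it decreases $\log\mu$ by at least $\delta/4$, by Lemma~\ref{lem-long}. In the upper half of an interval between consecutive points of $\Sigma$, such steps increase $\delta$ geometrically. In the lower half, they decrease it geometrically. So each such interval is crossed in $O(p_0+\log\log(4W))$ steps, and there are $O(N^2)$ of them. Once $\mu<\mu_*$, the value $\mu$ is not tight, and one of the two tests gives an answer. Hence each phase ends, or produces an answer, after polynomially many operations.
\end{proof}

\subsection{A doubly logarithmic bound in terms of the condition number}
We define the \emph{condition number} of a subspace $L\subset\Sy$ by
\[
\cond(L)\defi\min\{\lambda_{\max}(X)/\lambda_{\min}(X)\colon X\in L,\ X\succ0\},
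\]
with $\cond(L)=+\infty$ if $L$ contains no positive definite matrix.

\begin{theorem}\label{th-cond}
There is a deterministic algorithm which, given a basis of a real subspace $L\subset\Sy$ and an integer $R\ge2$, either returns a positive definite matrix in $L$ or correctly reports that $\cond(L)>2^R$. Its number of operations is polynomial in $N$ and $\log R$.
\end{theorem}
\begin{proof}
Let $\cQ$ be the operator of Lemma~\ref{lem-feas} with $c=2^R$. The equalities $\|X^*\|_\cQ^2=\|Y^*\|^2_{\cQ^{-1}}=\nu$ show that the eigenvalues of $X^*$ and $Y^*$ are at most $2^{O(R+N)}$. So the entries of the vector $a$ in~\eqref{e-hidden} are bounded in absolute value by a known integer $R'=O(R+N)$.

We run the algorithm of Theorem~\ref{th-cut} in dimension $2N+1$ with the bound $2R'$, and we answer its queries by Proposition~\ref{prop-oracle}. Every cut obtained contains $a+R'$, which lies in $\{0,\dots,2R'\}^{2N+1}$. So some query produces a $\frac1{10}$-center of $\cQ$ instead of a cut. We project this center onto $L$. If the projection is not positive definite, then $\cond(L)>2^R$ by Lemma~\ref{lem-feas}.
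\end{proof}

If $\cond(L)$ is finite but unknown, we try $R=2,4,8,\dots$ in turn. This finds a strictly feasible point with a number of operations polynomial in $N$ and $\log\log(4\cond(L))$.

\subsection{Exact feasibility over the reals and over Puiseux series}
Let $\K$ be the real closed field of convergent Puiseux series in a large parameter $t$, as in~\cite{AGKS18}. In the \emph{nonarchimedean} version of~\eqref{e-lmi}, the entries of the matrices are polynomials of $\Z[t]$ given by straight-line programs, and we ask for a solution in $\K^m$. Such a solution exists if and only if~\eqref{e-lmi} has a real solution for all large enough real $t$~\cite[Lemma~1]{AGKS18}.

This format covers finite sums $\sum_ic_it^{\lambda_i}$ with rational coefficients and exponents written in binary. Indeed, it suffices to replace $t$ by a power of $t$ and to multiply all the matrices by a positive monomial. In particular, it covers real instances with rational data.

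\begin{theorem}\label{th-exact}
Exact second-order cone feasibility, with rational or with nonarchimedean data, can be decided with a number of operations polynomial in the length of the input. Both problems are polynomial-time Turing equivalent to $\PosSLP$.
\end{theorem}
\begin{proof}
Let $n$ be the length of a nonarchimedean instance, with $m\ge1$, and let $A(t,x)$ be the left-hand side of~\eqref{e-lmi}. We reduce to Theorem~\ref{th-cond} by effective quantifier elimination, in the manner of~\cite{PK97,BLS24}. Consider the formula
\[
\Psi(t,M,B)\colon\qquad\exists x\in\R^m,\quad\|x\|_\infty\le M\ \text{ and }\ B\,A(t,x)+I\succeq0 .
\]
With one extra variable for each gate, it has $O(n)$ existential variables and polynomials of bounded degree. It is therefore equivalent to a quantifier-free formula in $(t,M,B)$ whose polynomials have degrees and coefficient lengths $2^{O(n)}$~\cite[Theorem~14.16]{BPR06}. Let $K=2^{cn}$, for a large enough absolute integer constant $c$. In the region
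\[
t\ge2^K,\qquad M\ge t^K,\qquad B\ge M^K,
\]
each of these polynomials has the sign of its lexicographically leading term. So $\Psi$ has a constant truth value in this region. If the instance is feasible, this value is true, as we see by taking $t$, then $M$, then $B$ large. Conversely, if it is true, we let $B\to\infty$ and obtain by compactness a real solution for every $t\ge2^K$.

We compute $t=2^K$, $M=t^K$, and $B=(2M)^K$ by repeated squaring, and we evaluate the matrices $A^{(i)}$ at $t$. Let $L$ be the space of the block diagonal matrices with blocks
\[
B\sum_{i=0}^mx_iA^{(i)}+x_0I\qquad\text{and}\qquad\diag(2Mx_0-x_i,\,2Mx_0+x_i)\quad(i\in[m]),
\]
where $(x_0,\dots,x_m)\in\R^{m+1}$. A positive definite element of $L$ has $x_0>0$ and proves $\Psi(t,2M,B)$, so the instance is then feasible. Conversely, if the instance is feasible, then $\Psi(t,M,2B)$ holds. A witness of this formula, with $x_0=1$, gives an element of $L$ whose eigenvalues lie between $1/2$ and $2^{2^{O(n)}}$. Hence Theorem~\ref{th-cond}, with $R=2^{O(n)}$, decides feasibility. By~\cite{ABKM09}, both problems belong to $\mathrm P^{\PosSLP}$.

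For the converse, we adapt the reduction of~\cite{TV08}, using ordinary conic duality as in~\cite{BLS24} in order to keep blocks of order two. Products can be expressed by squares, and $(u-v)^2=(2u^2+2v^2)-(u+v)^2$. So the integer computed by a straight-line program can be written as $v^+-v^-$, where $v^+$ and $v^-$ are computed from $1$ by short programs using only squares and nonnegative linear combinations. Replace each gate by the inequality saying that its output is at least the value of its expression. Then $v^+$ and $v^-$ are the minima of two strictly feasible programs with blocks of order at most two. By conic duality, $v^+$ is also the attained maximum of the dual program, which has blocks of the same orders. Hence $v^+-v^-\ge1$ if and only if some dual feasible point for $v^+$ has a value exceeding, by at least one, that of some primal feasible point for $v^-$. This is a second-order cone feasibility problem with rational data.
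\end{proof}

\begin{remark}
Theorem~\ref{th-exact} places in $\mathrm P^{\PosSLP}$ every problem with a second-order cone formulation computable in polynomial time. Examples are the nonemptiness of an intersection of ellipsoids, and the comparison of a rational number with the minimum of a sum of Euclidean norms of affine maps over a polytope.
\end{remark}

\section{Concluding remarks}
We have shown that a tropical search on the orders of magnitude of the blocks, combined with Newton's method, solves real second-order cone programs exactly. The only remaining obstacle to a polynomial-time algorithm is the sign problem for arithmetic circuits. This answers the question of~\cite{AGKS18} for blocks of order two, but not for general semidefinite programs.

The restriction on the blocks enters in Lemma~\ref{lem-straight}. Tightness controls the largest and the smallest eigenvalue of each block, and a block of order two has no other. In a block of order three, the middle eigenvalue may vary in a complicated way along the path, and we do not know how to take long steps. It would also be interesting to find a tropical cutting plane method with a moderate exponent.

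\begin{thebibliography}{ADLNV22}

\bibitem[ABGJ18]{ABGJ18}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
Log-barrier interior point methods are not strongly polynomial.
\emph{SIAM J. Appl. Algebra Geom.}, 2(1):140--178, 2018.

\bibitem[ABKM09]{ABKM09}
E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, and P.~B. Miltersen.
On the complexity of numerical analysis.
\emph{SIAM J. Comput.}, 38(5):1987--2006, 2009.

\bibitem[ADLNV22]{ADLNV22}
X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura, and L.~A. V\'egh.
Interior point methods are not worse than simplex.
In \emph{Proceedings of FOCS}, 2022.

\bibitem[AGKS18]{AGKS18}
X.~Allamigeon, S.~Gaubert, R.~D. Katz, and M.~Skomra.
Condition numbers of stochastic mean payoff games and what they say about nonarchimedean semidefinite programming.
arXiv preprint, February 2018.

\bibitem[AGS18]{AGS18}
X.~Allamigeon, S.~Gaubert, and M.~Skomra.
Solving generic nonarchimedean semidefinite programs using stochastic game algorithms.
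\emph{J. Symbolic Comput.}, 85:25--54, 2018.

\bibitem[Bar94]{Bar94}
A.~I. Barvinok.
A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed.
\emph{Math. Oper. Res.}, 19(4):769--779, 1994.

\bibitem[BLS24]{BLS24}
M.~Bodirsky, G.~Loho, and M.~Skomra.
Reducing stochastic games to semidefinite programming.
arXiv:2411.09646, 2024.

\bibitem[BMM25]{BMM25}
V.~Blanco, V.~Magron, and M.~Mart\'inez-Ant\'on.
On the complexity of $p$-order cone programs.
arXiv:2501.09828, 2025.

\bibitem[BPR06]{BPR06}
S.~Basu, R.~Pollack, and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}.
Springer, second edition, 2006.

\bibitem[CLY24]{CLY24}
X.~Chen, Y.~Li, and M.~Yannakakis.
Computing a fixed point of contraction maps in polynomial queries.
In \emph{Proceedings of STOC}, 2024.

\bibitem[DS04]{DS04}
M.~Develin and B.~Sturmfels.
Tropical convexity.
\emph{Doc. Math.}, 9:1--27, 2004.

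\bibitem[Fea26]{Fea26}
J.~Fearnley.
How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time.
arXiv:2612.02217, 2026.

\bibitem[KK92]{KK92}
L.~Khachiyan and B.~Kalantari.
Diagonal matrix scaling and linear programming.
\emph{SIAM J. Optim.}, 2(4):668--672, 1992.

\bibitem[LSZ98]{LSZ98}
Z.-Q. Luo, J.~F. Sturm, and S.~Zhang.
Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming.
\emph{SIAM J. Optim.}, 8(1):59--81, 1998.

\bibitem[LXF26]{LXF26}
T.~Lu, H.~Xiao, and Q.~Fang.
A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions.
arXiv:2611.35463, 2026.

\bibitem[Mei26]{Mei26}
A.~Meiburg.
$\exists\mathbb R\subseteq\mathsf{CH}$.
arXiv:2610.10514, 2026.

\bibitem[Mur03]{Mur03}
K.~Murota.
\emph{Discrete Convex Analysis}.
SIAM, 2003.

\bibitem[Nes04]{Nes04}
Yu. Nesterov.
\emph{Introductory Lectures on Convex Optimization}.
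Kluwer, 2004.

\bibitem[Ope26]{Ope26}
OpenAI.
Manuscript giving a strongly polynomial algorithm for linear programming, 2026.
See Theorem~2 and Section~6.

\bibitem[PK97]{PK97}
L.~Porkolab and L.~Khachiyan.
On the complexity of semidefinite programs.
\emph{J. Global Optim.}, 10(4):351--365, 1997.

\bibitem[Ram97]{Ram97}
M.~V. Ramana.
An exact duality theory for semidefinite programming and its complexity implications.
\emph{Math. Program.}, 77:129--162, 1997.

\bibitem[Ren95]{Ren95}
J.~Renegar.
Linear programming, complexity theory and elementary functional analysis.
\emph{Math. Program.}, 70:279--351, 1995.

\bibitem[TV08]{TV08}
S.~P. Tarasov and M.~N. Vyalyi.
Semidefinite programming and arithmetic circuit evaluation.
\emph{Discrete Appl. Math.}, 156(11):2070--2078, 2008.

\bibitem[VY96]{VY96}
S.~A. Vavasis and Y.~Ye.
A primal-dual interior point method whose running time depends only on the constraint matrix.
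\emph{Math. Program.}, 74:79--120, 1996.

\end{thebibliography}

\end{document}
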